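# Functional Max-Domains of Attraction without Uniform Convergence of the Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the normalized maximum of iid processes in $C[0,1]$ with continuous marginal distribution functions. Aulbach, Falk, Hofmann and Zott (2015) showed that convergence of its functional distribution function is equivalent to the same property of the copula process, provided that the margins converge uniformly. We replace this hypothesis by exact conditions. For given norming functions and margins whose supports are intervals, the equivalence holds for all processes with these margins if and only if the margins converge pointwise, obey a one-sided uniform bound and satisfy a covering condition. If the norming functions are free, both for the process and for its copula process, no side condition remains: a process is in the functional max-domain of attraction if and only if its copula process is and its margins are attracted at a common one-sided rate. Examples show that our conditions are strictly weaker than uniform convergence and that the common rate cannot be omitted.

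## 1. Introduction

A process $\boldsymbol\xi=(\xi_t)_{t\in[0,1]}\in C[0,1]$ with nondegenerate margins is a *max-stable process* (MSP) if, for each $n$, the maximum of $n$ independent copies is distributed as $c_n\boldsymbol\xi+d_n$ for some continuous functions $c_n>0$ and $d_n$. Let $G_t$ be the distribution function (df) of $\xi_t$. Then $\eta_t:=\log G_t(\xi_t)$ defines a *standard* max-stable process (SMSP) $\boldsymbol\eta$, whose paths are almost surely continuous and strictly negative.

Write $E[0,1]$ for the bounded functions with finitely many discontinuities, and $E^-[0,1]$ for the nonpositive ones among them. There is a bounded nonnegative process $\boldsymbol Z\in C[0,1]$ with $E(Z_t)=1$ for all $t$ such that
$$
P(\boldsymbol\eta\le f)=\exp(-\|f\|_D),\quad f\in E^-[0,1],\qquad\text{where }\ \|f\|_D:=E\Big(\sup_t|f(t)|Z_t\Big).\tag{1}
$$
For these facts see Giné et al. (1990), de Haan and Ferreira (2006, Chapter 9) and Aulbach et al. (2013).

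Let $\boldsymbol X\in C[0,1]$ have continuous marginal dfs $F_t$, and let $\boldsymbol U=(F_t(X_t))_{t\in[0,1]}$ be its *copula process*. Following Aulbach et al. (2015), we write $\boldsymbol X\in\mathcal D(\boldsymbol\xi)$ if there are continuous norming functions $a_n>0$ and $b_n$ with
$$
P\Big(\max_{i\le n}\frac{\boldsymbol X^{(i)}-b_n}{a_n}\le f\Big)\to P(\boldsymbol\xi\le f),\qquad f\in E[0,1].\tag{A}
$$
The corresponding statement for the copula process, with its standard norming, is
$$
P\Big(n\max_{i\le n}(\boldsymbol U^{(i)}-1)\le g\Big)\to P(\boldsymbol\eta\le g),\qquad g\in E^-[0,1].\tag{C}
$$

In finite dimensions, attraction splits into attraction of the margins and attraction of the copula (Galambos 1978, Deheuvels 1984). De Haan and Lin (2001) proved such a splitting for weak convergence in $C[0,1]$, where the margins necessarily converge uniformly in $t$. The main theorem of Aulbach et al. (2015, Theorem 2.1) states that (A) and (C) are equivalent if one *assumes* that
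$$
\sup_t\big|n\big(F_t(a_n(t)f(t)+b_n(t))-1\big)-\log G_t(f(t))\big|\to0\tag{UM}
$$
for all $f\in E[0,1]$ with $\inf_tG_t(f(t))>0$. Their Corollary 2.2 characterizes $\mathcal D(\boldsymbol\xi)$ in the case of identical margins.

The later work known to us does not remove (UM). Dombry et al. (2019) use the same uniformity to pass to general margins. Sabourin and Segers (2017) extend marginal standardization to upper semicontinuous processes, but their results concern the transformation of a process and its max-stability.

Section 2 of this paper expresses (A) through exceedances of $\boldsymbol U$. In Section 3 we keep the norming functions fixed and replace (UM) by two conditions, (M) and (K), which together are strictly weaker. If the supports of the $F_t$ are intervals, these conditions are also necessary for (A) and (C) to be equivalent for all processes with the given margins (Theorem 3.1).

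In Section 4 we characterize $\mathcal D(\boldsymbol\xi)$ for arbitrary continuous margins (Theorem 4.2). We have $\boldsymbol X\in\mathcal D(\boldsymbol\xi)$ if and only if $\boldsymbol U\in\mathcal D(\boldsymbol\eta)$ and the margins are attracted at a common one-sided rate, with constants that may depend on $t$ in any way. Here, and throughout, $\boldsymbol U\in\mathcal D(\boldsymbol\eta)$ allows arbitrary norming functions. Example 3.5 shows that this is weaker than (C).

Processes are printed in bold type, superscripts $(i)$ mark independent copies, and operations on functions act pointwise. The letter $I$ denotes a nonempty closed subinterval of $[0,1]$, of length $|I|$, and $S$ denotes a nonempty finite subset of $[0,1]$.

## 2. Exceedances of the Copula Process

We begin with some elementary facts. Put $\omega(\delta):=E(\sup_{|s-t|\le\delta}|Z_s-Z_t|)$, which tends to zero as $\delta\downarrow0$. For $g\in E[0,1]$ we have
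$$
\|g\|_D=\sup_S\|g1_S\|_D,\qquad 1\le\|1_I\|_D\le1+\omega(|I|).\tag{2}
$$
The first relation follows by monotone convergence along a countable dense set containing the discontinuities of $g$.

By continuity of the paths and Pólya's theorem, the maps $t\mapsto F_t$ and $t\mapsto G_t$ are continuous in the sup-norm. Hence $\boldsymbol V:=1-\boldsymbol U$ is a continuous process with uniform margins. Since $G_t$ is strictly increasing on $\{0<G_t<1\}$, the quantile $x_y(t):=G_t^{-1}(e^{-y})$ is jointly continuous in $t\in[0,1]$ and $y>0$.

For a function $h\ge0$ define
$$
B_n(h):=\{nV_t<h(t)\text{ for some }t\},\qquad L_n(h):=nP(B_n(h)).
$$
The event $B_n(h)$ is given by an open set of paths, and $B_n(h\vee h')=B_n(h)\cup B_n(h')$. As the margins of $\boldsymbol V$ are uniform,
$$
nP\big(B_n(h1_S)\,\triangle\,B_n(h'1_S)\big)\le\sum_{t\in S}|h(t)-h'(t)|.\tag{3}
$$

For $f\in E[0,1]$ we have $P(\boldsymbol X\le f)=P(U_t\le F_t(f(t))\text{ for all }t)$. Indeed, for each fixed $t$ the two inequalities agree almost surely, and both events are determined by the same countable set of indices. The same argument applies to $\boldsymbol\xi$. Put
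$$
h_n^f(t):=n\big(1-F_t(a_n(t)f(t)+b_n(t))\big),\qquad g^f(t):=-\log G_t(f(t)).
$$
The left-hand side of (A) then equals $(1-L_n(h_n^f)/n)^n$. Thus (A) is equivalent to
$$
L_n(h_n^f)\to\|g^f\|_D,\qquad f\in E[0,1],\tag{4}
$$
where $\|g^f\|_D:=\infty$ if $\sup g^f=\infty$.

The margins and the norming functions will enter through
$$
\varphi_n(t,y):=n\big(1-F_t(a_n(t)x_y(t)+b_n(t))\big),\qquad y>0.
$$
This function is continuous, and it is nondecreasing in $y$. Condition (UM) forces $\varphi_n(\cdot,y)\to y$ uniformly. We shall need uniformity from one side only:
$$
\varphi_n(t,y)\to y\ \text{ for each }t,\qquad \limsup_n\sup_t\varphi_n(t,y)\le y,\qquad y>0.\tag{M}
$$
Such an asymmetry is typical of hypoconvergence, which Aulbach et al. (2013) compare with convergence of functional dfs.

**Lemma 2.1.** *Condition* (A) *holds if and only if*

- (a) *$\varphi_n(t,y)\to y$ for all $t$ and all $y>0$;*
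- (b) *$L_n(g)\to\|g\|_D$ for every $g\ge0$ with finite support;*
- (c) *$\limsup_nL_n(\varphi_n(\cdot,y)1_I)\le y\|1_I\|_D$ for all $I$ and all $y>0$.*

*In that case* (M) *holds, and for $S\subset I$ and $y>0$ we have*
$$
\limsup_n nP\big(B_n(\varphi_n(\cdot,y)1_I)\setminus B_n(y1_S)\big)\le y\big(\|1_I\|_D-\|1_S\|_D\big).\tag{5}
$$

*Proof.* Assume (A). For $g\in E[0,1]$ with $\inf g>0$ put $\varphi_n[g](t):=\varphi_n(t,g(t))$. Applying (4) to $f(t)=x_{g(t)}(t)$ gives $L_n(\varphi_n[g])\to\|g\|_D$. Taking $g=(y1_I)\vee\delta$ and letting $\delta\downarrow0$, we obtain (c).

Next let $g\ge0$ have finite support $S$, and let $0<\delta<\min_Sg$. Then
$$
0\le L_n(\varphi_n[g\vee\delta])-L_n(\varphi_n[g\vee\delta]1_S)\le L_n(\varphi_n[\delta])\to\delta\|1\|_D.
$$
The term $L_n(\varphi_n[g\vee\delta]1_S)$ does not depend on $\delta$, so it converges to $\|g\|_D$. For $g=y1_{\{t\}}$ it equals $\varphi_n(t,y)$, which proves (a). Now (b) follows from (3).

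Conversely, assume (a)–(c). The event $B_n(\varphi_n(\cdot,y)1_S)$ is contained in $B_n(\varphi_n(\cdot,y)1_I)$. By (a) and (3) it differs from $B_n(y1_S)$ by an event of probability $o(1/n)$. Hence (b) and (c) give (5).

For $t\in I$ we have $\varphi_n(t,y)\le L_n(\varphi_n(\cdot,y)1_I)$. Cover $[0,1]$ by finitely many intervals $I_j$ of length at most $\delta$. Then (c) and (2) yield
$$
\limsup_n\sup_t\varphi_n(t,y)\le y(1+\omega(\delta)),
$$
and (M) follows.

It remains to prove (4). Fix $f$ and write $g=g^f$, $h_n=h_n^f$. We have $h_n(t)\le\varphi_n(t,y)$ if $y>g(t)$, and $h_n(t)\ge\varphi_n(t,y)$ if $0<y<g(t)$. So $h_n\to g$ pointwise. If $\sup g=\infty$, then $L_n(h_n)\ge\sup_th_n(t)\to\infty$, as required.

Let $g$ be bounded, so that $g\in E[0,1]$. By (3), (b) and (2),
$$
\liminf_nL_n(h_n)\ge\sup_S\|g1_S\|_D=\|g\|_D.
$$
For the upper bound put $y_j:=\delta+\sup_{I_j}g$ and choose finite sets $S_j\subset I_j$. Then
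$$
B_n(h_n)\subset B_n\Big(\max_jy_j1_{S_j}\Big)\cup\bigcup_j\Big(B_n(\varphi_n(\cdot,y_j)1_{I_j})\setminus B_n(y_j1_{S_j})\Big).
$$
Apply (b) and (5), and let $\|1_{S_j}\|_D\uparrow\|1_{I_j}\|_D$. This gives
$$
\limsup_nL_n(h_n)\le\Big\|\max_jy_j1_{I_j}\Big\|_D\le\|g\|_D+\|g\|_\infty\,\omega(\delta)+\delta\|1\|_D.
$$
Letting $\delta\downarrow0$ proves (4). ∎

The lemma also applies to the copula process itself. Call a sequence of continuous functions $\rho_n:[0,1]\to(0,1]$ a *damping sequence* if $\rho_n(t)\to1$ for each $t$, and consider
$$
P\Big(\frac n{\rho_n}\max_{i\le n}(\boldsymbol U^{(i)}-1)\le g\Big)\to P(\boldsymbol\eta\le g),\qquad g\in E^-[0,1].\tag{6}
$$
Put
$$
\vartheta(I):=\limsup_{v\downarrow0}\frac1vP\Big(\min_I\boldsymbol V\le v\Big).
$$
By monotonicity in $v$, we have $\limsup_nL_n(y1_I)=y\,\vartheta(I)$ for every $y>0$.

**Corollary 2.2.** *A damping sequence satisfies* (6) *if and only if* (b) *holds and*
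$$
\limsup_nL_n(y\rho_n1_I)\le y\|1_I\|_D\qquad\text{for all }I\text{ and }y>0.\tag{7}
$$
*In particular,* (C) *holds if and only if* (b) *holds and $\vartheta(I)\le\|1_I\|_D$ for all $I$.*

*Proof.* Apply Lemma 2.1 to $\boldsymbol U$ and $\boldsymbol\eta$ with $a_n=\rho_n/n$ and $b_n=1$. Then $\varphi_n(t,y)=y\rho_n(t)$ for $n\ge y$. Both sides of (A) are unchanged when $f$ is replaced by $\min(f,0)$, so (A) becomes (6). ∎

## 3. The Exact Marginal Condition for Given Norming Functions

Condition (M) permits $\varphi_n(t,y)$ to be much smaller than $y$ on sets that move with $n$. On such a set, the sample size $n$ gives too little control of the copula process. Other sample sizes $m$ of the same order may make up for this, and the following condition says that they do.

For $0<\varepsilon<1$ and $m,n\in\mathbb N$ define the closed set
$$
T_{m,n}(\varepsilon):=\big\{t:\ \varphi_m(t,m/n)\ge(1-\varepsilon)\,m/n\big\}.
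$$

**Condition (K).** For each $\varepsilon\in(0,1)$ there is $k\in\mathbb N$ such that
$$
\max_{n/k\le m\le kn}\mu\big(T_{m,n}(\varepsilon)\big)\ge\frac1k
$$
for all $n\ge k$ and all Borel probability measures $\mu$ on $[0,1]$.

This is a fractional covering property. By von Neumann's minimax theorem, the inequality holds for all $\mu$ exactly when there are probability weights $\pi_m$, $n/k\le m\le kn$, with $\sum_m\pi_m1_{T_{m,n}(\varepsilon)}\ge1/k$ on $[0,1]$. Neither (M) nor (K) involves the copula process or the $D$-norm.

**Theorem 3.1.** *Fix the norming functions $a_n$, $b_n$.*

1. *Condition* (A) *implies* (M). *Conditions* (M) *and* (C) *together imply* (A).
2. *If* (K) *holds, then* (A) *implies* (C).
3. *Suppose that the support of each $F_t$ is an interval. Then* (A) *and* (C) *are equivalent for every process in $C[0,1]$ with margins $F_t$ if and only if* (M) *and* (K) *hold.*

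*Proof.* **Part 1.** The first claim is contained in Lemma 2.1. Assume (M) and (C). Then (a) and (b) hold. For $\delta>0$ we eventually have $\varphi_n(\cdot,y)\le y+\delta$, so
$$
\limsup_nL_n(\varphi_n(\cdot,y)1_I)\le(y+\delta)\,\vartheta(I)\le(y+\delta)\|1_I\|_D.
$$
This gives (c), and hence (A).

**Part 2.** By Lemma 2.1 and Corollary 2.2 it suffices to show that $\vartheta(I)\le\|1_I\|_D$. Fix $I$ and $\varepsilon\in(0,1)$, and take $k$ from (K). For $S\subset I$ put
$$
W_n:=B_n((1-\varepsilon)1_I)\setminus B_n((1+\varepsilon)1_S).
$$
Let $\tau$ be the leftmost point at which $\boldsymbol V$ attains its minimum over $I$. If $n\ge k$ and $P(W_n)>0$, we apply (K) to the conditional law of $\tau$ given $W_n$. This yields an integer $m=m(n)\in[n/k,kn]$ with
$$
P(W_n)\le kP\big(W_n\cap\{\tau\in T_{m,n}(\varepsilon)\}\big).
$$
Choose $y=y(n)$ in the finite set $\{(1+\varepsilon)^j:j\in\mathbb Z\}\cap[1/k,2k]$ such that $m/n\le y\le(1+\varepsilon)m/n$. On $W_n\cap\{\tau\in T_{m,n}(\varepsilon)\}$ we have
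$$
mV_\tau<(1-\varepsilon)\frac mn\le\varphi_m(\tau,y),\qquad m\min_S\boldsymbol V\ge(1+\varepsilon)\frac mn\ge y.
$$
Therefore
$$
nP(W_n)\le k^2\,mP\big(B_m(\varphi_m(\cdot,y)1_I)\setminus B_m(y1_S)\big).
$$
Since $m\to\infty$ and $y$ takes only finitely many values, (5) and (b) imply
$$
(1-\varepsilon)\,\vartheta(I)\le(1+\varepsilon)\|1_S\|_D+2k^3\big(\|1_I\|_D-\|1_S\|_D\big).
$$
The number $k$ does not depend on $S$. We first let $\|1_S\|_D\uparrow\|1_I\|_D$ and then $\varepsilon\downarrow0$, which proves Part 2.

**Part 3.** Sufficiency follows from Parts 1 and 2.

For necessity, note that the support assumption makes $(t,p)\mapsto F_t^{-1}(p)$ continuous on $[0,1]\times(0,1)$. Hence any continuous $(0,1)$-valued process $\boldsymbol V$ with uniform margins yields a continuous process $(F_t^{-1}(1-V_t))_t$ with margins $F_t$ and copula process $1-\boldsymbol V$.

One such process is $\boldsymbol V^0:=1-\exp(\boldsymbol\eta)$. For $g\ge0$ in $E[0,1]$, formula (1) gives
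$$
nP\big(nV^0_t<g(t)\text{ for some }t\big)=n\big(1-e^{-\|\log(1-g/n)\|_D}\big)\to\|g\|_D,
$$
so $1-\boldsymbol V^0$ satisfies (C). It also gives
$$
P\Big(\min_I\boldsymbol V^0\le v\Big)=1-(1-v)^{\|1_I\|_D}\le v\|1_I\|_D,\qquad0<v<1.\tag{8}
$$
If (M) fails, the process built from $\boldsymbol V^0$ satisfies (C) but, by Part 1, not (A).

Suppose now that (M) holds and that (K) fails for some $\varepsilon$. We write $T_{m,n}=T_{m,n}(\varepsilon)$ and construct $\boldsymbol V$ such that (A) holds and (C) does not.

*Step 1: random locations.* For every $k$ there are $n_k\ge k^2$ and a probability measure that gives mass less than $k^{-2}$ to each $T_{m,n_k}$ with $n_k/k^2\le m\le k^2n_k$. Condition this measure on an interval of length $1/k$ that has mass at least $1/k$. The resulting measure $\mu_k$ satisfies
$$
\mu_k(T_{m,n_k})<1/k,\qquad n_k/k\le m\le kn_k.
$$
This property is preserved if we pass to a subsequence and renumber it. We may therefore assume that the supports of the $\mu_k$ shrink to a point $t_0$, and that the intervals
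$$
J_k=[u_k,v_k]:=\big[(1-\varepsilon)/n_k,\ 1/n_k\big]
$$
are disjoint subsets of $(0,1)$.

Let $(\tau_k)$ be independent of $\boldsymbol\eta$, with $\tau_k$ having law $\mu_k$, and put
$$
\theta_k(t):=\big(1-|t-\tau_k|/w_k\big)^+.
$$
Aulbach et al. (2013) use randomly placed tent functions of this kind for a different counterexample. For each $k$ only finitely many closed sets $T_{m,n_k}$ are involved. So we can choose $w_k\in(0,1/(2k))$ small enough that
$$
P\big(\theta_k(t)>0\text{ for some }t\in T_{m,n_k}\big)<1/k,\qquad n_k/k\le m\le kn_k.\tag{9}
$$

*Step 2: the process.* For $\theta,z\in[0,1]$ let
$$
Q(\theta,z):=\begin{cases}3z,&0\le z\le\theta/3,\\ |3z-2\theta|,&\theta/3\le z\le\theta,\\ z,&\theta\le z\le1.\end{cases}
$$
The function $Q$ is jointly continuous. Each $Q(\theta,\cdot)$ fixes $0$ and $1$ and preserves Lebesgue measure on $[0,1]$, and $Q(0,\cdot)$ is the identity. Define
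$$
V_t:=u_k+(v_k-u_k)\,Q\Big(\theta_k(t),\frac{V^0_t-u_k}{v_k-u_k}\Big)\quad\text{if }V_t^0\in J_k,
$$
and $V_t:=V_t^0$ if $V^0_t$ lies in no $J_k$.

Almost every path of $\boldsymbol V^0$ is bounded away from zero and so meets only finitely many $J_k$. Hence $\boldsymbol V$ is continuous, with values in $(0,1)$. Conditioning on $(\tau_k)$ shows that its margins are uniform. If $V_t\ne V_t^0$, then both values lie in the same $J_k$ and $\theta_k(t)>0$.

*Step 3:* (A) *holds.* We check the conditions of Lemma 2.1. Condition (a) is part of (M).

For (b), fix $t$ and $y>0$. The events $\{nV_t<y\}$ and $\{nV_t^0<y\}$ coincide unless $y/n\in J_k$ for some $k$. This $k$ is unique and tends to infinity with $n$. By (M) we have $t\in T_{n_k,n_k}$ for large $k$. By (9) and independence, the symmetric difference of the two events then has probability at most
$$
\frac{v_k}k\le\frac{y}{(1-\varepsilon)nk}=o(1/n).
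$$
Thus (b) carries over from $\boldsymbol V^0$ to $\boldsymbol V$.

For (c), fix $y,\delta>0$ and let $m$ be so large that $\varphi_m(\cdot,y)\le y+\delta$. Let $N_m$ be the event that some $t$ satisfies both $mV_t<\varphi_m(t,y)$ and $mV_t^0\ge y+\delta$. For such a $t$ there is a $k$ with $\theta_k(t)>0$ and
$$
u_k\le V_t<(y+\delta)/m\le V_t^0\le v_k.
$$
So $k$ is determined by $m$, it tends to infinity with $m$, and
$$
y+\delta\le m/n_k\le(y+\delta)/(1-\varepsilon).
$$
In particular, (9) applies when $m$ is large. Moreover,
$$
\varphi_m(t,m/n_k)\ge\varphi_m(t,y)>mV_t\ge(1-\varepsilon)\,m/n_k,
$$
so $t\in T_{m,n_k}$. By (8), (9) and independence, either $N_m$ is empty or
$$
mP(N_m)\le\frac{mv_k\|1\|_D}{k}\le\frac{(y+\delta)\|1\|_D}{(1-\varepsilon)k}.
$$
Hence $mP(N_m)\to0$. Another application of (8) gives
$$
\limsup_mL_m(\varphi_m(\cdot,y)1_I)\le(y+\delta)\|1_I\|_D,
$$
and (c) follows.

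*Step 4:* (C) *fails.* Put $z_t:=(V_t^0-u_k)/(v_k-u_k)$. We claim that if $z_{\tau_k}\le2/3$, then $V_t\le u_k$ for some $t$ with $|t-\tau_k|\le w_k$.

This is clear if $z_t\le0$ for such a $t$, because our transformation maps $(0,u_k]$ into itself. Otherwise $z_t-\frac23\theta_k(t)$ is nonpositive at $\tau_k$ and positive at a point of $[0,1]$ at distance $w_k$ from $\tau_k$. It therefore has a zero between these points, and there $V_t=u_k$. This proves the claim.

Let $I$ be a neighborhood of $t_0$ relative to $[0,1]$. For large $k$ we obtain
$$
P\Big(\min_I\boldsymbol V\le u_k\Big)\ge u_k+\tfrac23(v_k-u_k)\ge\big(1+\tfrac23\varepsilon\big)u_k.
$$
Thus $\vartheta(I)\ge1+\frac23\varepsilon$. By (2), this exceeds $\|1_I\|_D$ if $I$ is short enough. Corollary 2.2 shows that (C) fails. ∎

Condition (K) holds automatically under the usual centering by quantiles.

**Corollary 3.2.** *Suppose that $\liminf_n\inf_t\varphi_n(t,y_0)\ge y_0$ for one $y_0>0$. Then* (A) *holds if and only if* (M) *and* (C) *hold. In particular, this is true for every choice of $a_n$ if $G_t(0)=e^{-1}$ and $F_t(b_n(t))=1-1/n$ for all $t$ and all $n\ge2$.*

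*Proof.* With $m=\lceil ny_0\rceil$ we have $T_{m,n}(\varepsilon)=[0,1]$ for large $n$, so (K) holds. In the special case, $\varphi_n(t,1)=1$ for $n\ge2$. ∎

**Remark 3.3.** Condition (UM) implies (M) and the hypothesis of Corollary 3.2. Hence Theorem 2.1 of Aulbach et al. (2015) is a special case of Theorem 3.1.

The examples below use the tent function $\lambda(s):=(1-|s-1|)^+$ and the following construction. For a continuous function $\ell$ on $[0,1]\times[0,\infty)$ with $\ell(t,s)\to0$ as $s\to\infty$ for each $t$, put
$$
q_t(u):=\int_0^u\exp\Big(\int_0^v\ell(t,s)\,ds\Big)dv,\qquad 1-F_t(q_t(u)):=e^{-u},\qquad u\ge0.\tag{10}
$$
Then $(q_t(u+x)-q_t(u))/q_t'(u)\to x$ as $u\to\infty$. So each $F_t$ is attracted to $\Lambda(x)=\exp(-e^{-x})$ with the norming
$$
a_n(t)=q_t'(\log n),\qquad b_n(t)=q_t(\log n).\tag{11}
$$
Given any SMSP $\boldsymbol\eta$, we take $\boldsymbol\xi=-\log(-\boldsymbol\eta)$ and $X_t=q_t(-\log(1-e^{\eta_t}))$. This process is continuous, has margins $F_t$ and satisfies (C).

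**Example 3.4** (uniform convergence can fail for every norming). Let $\ell(t,s)=-\lambda(ts)$ and use (11). Each $q_t$ is concave. Hence $\varphi_n(t,y)\le y$ for $n\ge y$, with equality at $y=1$. So (M) and (K) hold, and Theorem 3.1 gives (A).

At $t_n=1/\log n$, however,
$$
\frac{q_{t_n}(\log n+x)-b_n(t_n)}{a_n(t_n)}=\int_0^x\exp\Big(-\int_0^v\lambda(1+t_ns)\,ds\Big)dv\to1-e^{-x},
$$
locally uniformly in $x$. The normalized maximum at $t_n$ therefore converges in law to $1-e^{-\Gamma}$, where $\Gamma$ has df $\Lambda$. This limit is nondegenerate and bounded above. By the convergence of types theorem, no other norming can produce the limit $\Lambda$ along $t_n$. Thus (UM) fails for all norming functions.

**Example 3.5** ((A) does not imply (C), even for identical margins). Take uniform margins, an arbitrary SMSP $\boldsymbol\xi=\boldsymbol\eta$, and $b_n=1$, $a_n=\rho_n/n$ with
$$
\rho_n(t)=1-\tfrac12\lambda(t\log n).
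$$
Then (M) holds. For fixed $k$ we have $\rho_m(1/\log n)\to1/2$, uniformly in $m\in[n/k,kn]$. The point mass at $1/\log n$ therefore violates (K) with $\varepsilon=1/4$. By Parts 1 and 3 of Theorem 3.1, there is a copula process in $\mathcal D(\boldsymbol\eta)$ that does not satisfy (C).

## 4. The Domain of Attraction for Arbitrary Continuous Margins

We now ask whether any norming functions satisfy (A). The marginal condition that answers this question is checked for each $t$ separately. Only the rate has to be shared.

**Condition (R).** There are positive numbers $r_n\downarrow0$ such that, for each $t\in[0,1]$, some constants $\alpha_n>0$ and $\beta_n\in\mathbb R$ satisfy
$$
F_t^n(\alpha_nx+\beta_n)\to G_t(x),\quad x\in\mathbb R,\qquad\text{and}\qquad\sup_x\big(G_t(x)-F_t^n(\alpha_nx+\beta_n)\big)=O(r_n).
$$

The supremum contains no absolute value. The numbers $\alpha_n$, $\beta_n$ and the constant in the $O$-term may depend on $t$ in an arbitrary way.

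We first turn such constants into continuous norming functions. The interpolation argument is a version of the familiar first step in the selection theorem of Michael (1956).

**Lemma 4.1.** *Assume* (R)*, and let $(\rho_n)$ be a damping sequence. Then there are continuous norming functions for which $\varphi_n(t,y)\to y$ pointwise and, for all $y,\delta>0$,*
$$
\varphi_n(\cdot,y)\le(y+\delta)\rho_n\quad\text{on }[0,1]\text{ for all large }n.
$$

*Proof.* Put $H_{n,t}:=F_t^{\,n/\rho_n(t)}$. For $p=(\alpha,\beta)\in(0,\infty)\times\mathbb R$ define
$$
\Psi_n(t,p):=\sup_x\max\Big\{H_{n,t}(\alpha x+\beta)-G_t(x),\ \frac{G_t(x)-H_{n,t}(\alpha x+\beta)}{\sqrt{r_n}}\Big\}\ge0,
$$
and let $\psi_n(t):=\inf_p\Psi_n(t,p)$. Taking $\alpha=1$ and $\beta$ large shows that $\psi_n\le1$.

We claim that $\psi_n(t)\to0$ for each $t$. Let $m=\lceil n/\rho_n(t)\rceil\ge n$, and take $p=(\alpha_m,\beta_m)$ from (R). We have $0\le H_{n,t}-F_t^m\le1/m$. By Pólya's theorem, the first term in the maximum tends to zero uniformly in $x$. The second is at most $O(r_m)/\sqrt{r_n}=O(\sqrt{r_n})$. This proves the claim.

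Now fix $n$. Both terms in the maximum are monotone functions of $\alpha x+\beta$. Hence the sublevel sets of $\Psi_n(t,\cdot)$ are convex. The maps $t\mapsto H_{n,t}$ and $t\mapsto G_t$ are uniformly continuous in the sup-norm. So there is a grid $0=s_0<\dots<s_N=1$ such that
$$
\sup_p|\Psi_n(t,p)-\Psi_n(s,p)|\le1/n\qquad\text{for }s,t\in[s_j,s_{j+1}].
$$
Choose $p_j$ with $\Psi_n(s_j,p_j)\le\psi_n(s_j)+1/n$. For $t\in[s_j,s_{j+1}]$, both $\Psi_n(t,p_j)$ and $\Psi_n(t,p_{j+1})$ are at most $\psi_n(t)+3/n$. Let $(a_n,b_n)$ interpolate the $p_j$ linearly. By convexity of the sublevel sets,
$$
\Psi_n\big(t,(a_n(t),b_n(t))\big)\le\psi_n(t)+3/n\le4,\qquad t\in[0,1].
$$

Evaluate this bound at $x=x_y(t)$. It shows that $(1-\varphi_n(t,y)/n)^{n/\rho_n(t)}$ converges to $e^{-y}$ for each $t$, so $\varphi_n(t,y)\to y$. It also shows that, for all $t$,
$$
\exp\Big(-\frac{\varphi_n(t,y)}{\rho_n(t)}\Big)\ge\Big(1-\frac{\varphi_n(t,y)}n\Big)^{n/\rho_n(t)}\ge e^{-y}-4\sqrt{r_n}.
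$$
The right-hand side eventually exceeds $e^{-y-\delta}$, which completes the proof. ∎

**Theorem 4.2.** *Let $\boldsymbol X\in C[0,1]$ have continuous marginal dfs, and let $\boldsymbol\xi$ be an MSP with associated SMSP $\boldsymbol\eta$. The following statements are equivalent.*

- (i) *$\boldsymbol X\in\mathcal D(\boldsymbol\xi)$.*
- (ii) *Condition* (R) *holds and $\boldsymbol U\in\mathcal D(\boldsymbol\eta)$.*
- (iii) *Condition* (R) *holds and some damping sequence satisfies* (6).

*Proof.* **(i) implies (iii).** Take norming functions satisfying (A). By Lemma 2.1, conditions (a)–(c) and (M) hold. Put
$$
\Delta_n:=\sup_{t,x}\big(G_t(x)-F_t^n(a_n(t)x+b_n(t))\big).
$$
Fix $N\ge2$ and let $y_j=-\log(j/N)$ for $1\le j<N$. By (M), for all large $n$,
$$
F_t^n\big(a_n(t)x_{y_j}(t)+b_n(t)\big)\ge(j-1)/N\qquad\text{for all }t\text{ and }j.
$$
Monotonicity in $x$ then gives $\Delta_n\le2/N$. Hence $\Delta_n\to0$. Together with (a), this proves (R) with $r_n=1/n+\sup_{m\ge n}\Delta_m$.

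Next we show that $\min\boldsymbol V>0$ almost surely; for the standard norming compare Hofmann (2012, Corollary 3.15). By (a), the event $\{\min\boldsymbol V=0\}$ is contained in $\liminf_nB_n(\varphi_n(\cdot,1))$. By (c) and Fatou's lemma it has probability zero.

We can therefore choose $\kappa_n\in(0,1)$ with $P(\min\boldsymbol V<\kappa_n)\le n^{-2}$. Define
$$
\rho_n(t):=\max\Big\{\kappa_n,\ \min\Big(1,\min_{\sqrt n\le m\le n^2}\varphi_m(t,1)\Big)\Big\}.
$$
By (a), this is a damping sequence. Given $y>0$, let $m=\lfloor n/y\rfloor$, which lies in $[\sqrt n,n^2]$ for large $n$. Then $nV_t<y\rho_n(t)$ implies $V_t<\kappa_n$ or $mV_t<\varphi_m(t,1)$. Consequently,
$$
L_n(y\rho_n1_I)\le\frac1n+\frac nm\,L_m(\varphi_m(\cdot,1)1_I).
$$
Now (c) yields (7), and Corollary 2.2 yields (6).

**(iii) implies (i).** By Corollary 2.2, conditions (b) and (7) hold. Take the norming functions of Lemma 4.1. They satisfy (a), and for every $\delta>0$,
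$$
\limsup_nL_n(\varphi_n(\cdot,y)1_I)\le\limsup_nL_n((y+\delta)\rho_n1_I)\le(y+\delta)\|1_I\|_D.
$$
So (c) holds, and Lemma 2.1 gives (A).

**(ii) is equivalent to (iii).** Relation (6) is (A) for $\boldsymbol U$ and $\boldsymbol\eta$ with $a_n=\rho_n/n$ and $b_n=1$, so (iii) implies (ii). For the converse, apply the implication from (i) to (iii) to the process $\boldsymbol U$, which is its own copula process. ∎

If $F_t=F$ and $G_t=G$ for all $t$, then (R) says only that $F$ is in the domain of attraction of $G$. Theorem 4.2 thus extends Corollary 2.2 of Aulbach et al. (2015) to arbitrary continuous margins. By Example 3.5, the condition $\boldsymbol U\in\mathcal D(\boldsymbol\eta)$ cannot be replaced by (C) in either statement.

**Corollary 4.3.** *Assume* (C). *Then $\boldsymbol X\in\mathcal D(\boldsymbol\xi)$ if and only if* (R) *holds. In particular, $\boldsymbol X\in\mathcal D(\boldsymbol\xi)$ if for each $t$ there are $\delta_t>0$ and constants $\alpha_n>0$, $\beta_n$ with*
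$$
\sup_x|F_t^n(\alpha_nx+\beta_n)-G_t(x)|=O(n^{-\delta_t}).
$$

*Proof.* Condition (C) is (6) with $\rho_n=1$. For the second claim take $r_n=1/\log(n+1)$. ∎

Our last example shows that (R) cannot be reduced to attraction of each margin. The finite-dimensional splitting therefore does not carry over literally.

**Example 4.4** (attraction of all margins and of the copula process is not enough). A point $t=\sum_{j\in A}2\cdot3^{-j}$ of the Cantor set corresponds to a finite or infinite set $A=\{j_1<j_2<\dots\}\subset\mathbb N$. For such $t$ put
$$
\ell(t,s):=\sum_k\frac1k\,\lambda(s-2j_k),
$$
and interpolate linearly in $t$ across the gaps of the Cantor set. For bounded $s$ only finitely many ternary digits matter, so $\ell$ is continuous. Also $\ell\ge0$, and $\ell(t,s)\to0$ as $s\to\infty$ for every $t$. The construction (10) thus gives a process $\boldsymbol X$ that satisfies (C) and whose margins are all attracted to $\Lambda$.

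Suppose that (R) holds with some sequence $r_n$. Choose $c_n\to\infty$ so slowly that, for large $n$, we have $c_n\le\frac12\log n$ and
$$
\Lambda(x)-\sqrt{r_n}\ge\Lambda(x-1),\qquad|x|\le c_n.
$$
Choose $j_1<j_2<\cdots$ such that $n_k:=\lceil e^{2j_k}\rceil$ satisfies $c_{n_k}\ge k^2$. Let $t$ be the corresponding point of the Cantor set and let $\alpha_n,\beta_n$ be its constants in (R). Write $q=q_t$ and $u=\log n-1$.

For large $n$ and $|x|\le c_n$ we have $F_t^n(\alpha_nx+\beta_n)\ge\Lambda(x-1)$. This implies $1-F_t(\alpha_nx+\beta_n)\le e^{-(u+x)}$, that is, $\alpha_nx+\beta_n\ge q(u+x)$. Adding these inequalities for $x=\pm c_n$ gives
$$
q(u+c_n)+q(u-c_n)-2q(u)\le2(\beta_n-q(u))=(2+o(1))\,q'(u),\tag{12}
$$
where the last step uses (11) and the convergence of types theorem.

For $n=n_k$, the interval $[u,u+3]$ contains $[2j_k,2j_k+2]$. Hence $q'(u+3)\ge e^{1/k}q'(u)$. As $q'$ is nondecreasing, the left-hand side of (12) equals
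$$
\int_0^{c_n}\big(q'(u+v)-q'(u-v)\big)\,dv\ \ge\ \frac{k^2-3}{k}\,q'(u).
$$
This contradicts (12) for large $k$. So (R) fails, and $\boldsymbol X\notin\mathcal D(\boldsymbol\xi)$ by Theorem 4.2.

## References

Aulbach, S., Falk, M. and Hofmann, M. (2013). On max-stable processes and the functional $D$-norm. *Extremes* **16**, 255–283. arXiv:1107.5136.

Aulbach, S., Falk, M., Hofmann, M. and Zott, M. (2015). Max-stable processes and the functional $D$-norm revisited. *Extremes* **18**, 191–212. Numbering as in arXiv:1303.2452.

Deheuvels, P. (1984). Probabilistic aspects of multivariate extremes. In *Statistical Extremes and Applications* (J. Tiago de Oliveira, ed.), 117–130. Reidel, Dordrecht.

Dombry, C., Falk, M. and Zott, M. (2019). On functional records and champions. *J. Theoret. Probab.* **32**, 1252–1277. arXiv:1510.04529.

Galambos, J. (1978). *The Asymptotic Theory of Extreme Order Statistics*. Wiley, New York.

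Giné, E., Hahn, M. G. and Vatan, P. (1990). Max-infinitely divisible and max-stable sample continuous processes. *Probab. Theory Related Fields* **87**, 139–165.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.

de Haan, L. and Lin, T. (2001). On convergence toward an extreme value distribution in $C[0,1]$. *Ann. Probab.* **29**, 467–483.

Hofmann, M. (2012). *Contributions to Extreme Value Theory in the Space $C[0,1]$*. Dissertation, University of Würzburg.

Michael, E. (1956). Continuous selections I. *Ann. of Math.* **63**, 361–382.

Sabourin, A. and Segers, J. (2017). Marginal standardization of upper semicontinuous processes. With application to max-stable processes. *J. Appl. Probab.* **54**, 773–796. arXiv:1603.04194.
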